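\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ts}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The Cost of Waiting: A Sharp Second Law for Maxwell Demons that Watch an Equilibrium Markov System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous Maxwell demon can extract more work than Szilard's engine because it waits for a fluctuation, but it converts only part of its stored information into work. We show that this loss is a general law and find its optimal form. A demon watches a continuous-time Markov system in equilibrium, with detailed balance, and does not disturb it until it decides to extract work. Its measurements and stopping rule are arbitrary, provided that the stored record determines the duration of the cycle. We prove that the entropy $I$ of the record and the average work $W$ satisfy $I-W\ge\delta$ in $k_BT$ units, where $\delta$ is the total variation distance between the distribution of the final state and equilibrium. We also bound the Laplace transform of the loss per cycle. Both bounds are optimal for every $\delta$, and neither contains a time scale. On every such network, the least loss incurred in waiting for an event of equilibrium probability $g$ lies between $1-g$ and $1$. Every $N$-state continuous Maxwell demon loses more than one $k_BT$ per cycle. In a nonequilibrium steady state, the average bound holds once the entropy produced by the driving is added to the loss.
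\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Maxwell demon, Information-to-Work Conversion, Stopping Times, Detailed Balance}

\section{Introduction}
\label{sec:intro}

Since Maxwell imagined it in 1867, the demon has served to test what observation can achieve against the second law \cite{Leff}. Szilard reduced the question in 1929 to an engine that measures a system once and turns the outcome into work \cite{Szilard}. If the states $\sigma$ have equilibrium probabilities $P_\sigma$, this engine (SZ) delivers an average work $W^{SZ}=-\sum_\sigma P_\sigma\log P_\sigma$ per cycle, in the units $k_BT=1$ used throughout. Landauer and Bennett closed the cycle by charging the demon for the erasure of its memory \cite{Landauer,Bennett,Parrondo}. The minimal charge is the Shannon entropy $I$ of the stored record. For the SZ it equals the work, so nothing is lost.

Ribezzi-Crivellari and Ritort introduced a demon that waits, and realized it with DNA hairpins \cite{RR1,RR2}. Their continuous Maxwell demon (CMD) measures a two-state system at intervals $\tau$ and extracts work when it first sees a change. Its work per cycle is unbounded when one state becomes rare, but $I$ always exceeds $W$. They asked whether a better encoding of the observations could remove the difference \cite{RR2}. Garrahan and Ritort found a loss throughout a family of protocols that mix the CMD with the SZ, and raised the problem of optimizing over stopping conditions \cite{GR}. Raux and Ritort solved the CMD for $N$ states ($N$-CMD) and proved $I_N-W_N>0$ \cite{Raux}. They singled out the two-state rare-event limit as the most efficient regime and asked for a better understanding of the role of network topology. These questions have a common core. Could some network, measurement scheme or stopping rule let a demon wait for a favorable fluctuation at no loss?

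The general theory of feedback leaves this open. The second law for repeated measurements gives $I-W\ge0$ \cite{HV,SU}. The unavailable information of Ashida et al.\ \cite{Ashida}, recently extended to first-passage engines \cite{Archambault} and to arbitrary measurement channels \cite{Almanza}, expresses the loss of a given protocol through a backward experiment. It has to be evaluated protocol by protocol, and the general lower bound given for it is zero. The relations for gambling demons \cite{Manzano} constrain the work at stopping times without charging for the record. Thermodynamic speed limits \cite{Shiraishi} give a positive dissipation, which vanishes when enough time is allowed.

Here, we answer the question for demons that watch an equilibrium Markov system without disturbing it and whose record determines when they stop. Let $\Delta$ be the information stored minus the work reversibly extracted in one cycle. Let $\delta$ be the total variation distance between the distribution of the final state and equilibrium. We prove that
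\begin{equation}
I-W\ge\delta,\qquad \av{e^{-s\Delta}}\le 1-\frac{s}{1+s}\,\delta\quad\text{for all }s>0,
\label{eq:intro}
\end{equation}
and that neither right-hand side can be improved. If the initial state is recorded, $\delta$ may be replaced by the probability that the final state differs from it. Thus a lossless demon cannot bias the state in which it stops, however long it waits. The least cost of waiting for a rare event tends to one $k_BT$ as the event becomes rarer, uniformly over networks. Detailed balance is essential: we show that a steady driving can remove the loss, and that it dissipates at least as much as it saves on the bound $\delta$.

Two results outside thermodynamics are close to ours. For a fixed target, the hitting time of a reversible chain started in equilibrium is a mixture of exponentials \cite{Keilson,AldousBrown}. This explains the exponential law behind Equation~\eqref{eq:intro}, but it does not cover rules that depend on time or on the history. For independent samples, Goc and Flamich bound the entropy of any stopping time from below \cite{Goc}. When the final distribution is the sampling distribution conditioned on an event of probability $g$, their bound is $-\log g$, which is the work with no added loss. Our proof borrows the Snell envelope from optimal stopping \cite{Snell}, and a test function of the Az\'ema--Yor type used in pathwise proofs of Doob's inequalities \cite{AzemaYor,Acciaio}. We connect them to detailed balance by reflecting trajectories halfway between two possible stopping times.

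The paper is organized as follows. Section~\ref{sec:setting} defines the demons and proves the inequalities. Section~\ref{sec:efficiency} shows that they are optimal and draws the consequences for efficiency and fluctuations. Section~\ref{sec:cases} treats the $N$-CMD, an unreliable detector and a driven ring. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{General setting}
\label{sec:setting}

Let $\sigma_t\in\{1,\dots,N\}$ be an irreducible Markov jump process with constant rates $k_{\sigma'\leftarrow\sigma}$, such that the reverse of every allowed transition is allowed. It starts in its stationary distribution $P$, and $p_t(\sigma'|\sigma)$ denotes its transition probability. The time-reversed process has transition probability $p^\dagger_t(\sigma'|\sigma)=p_t(\sigma|\sigma')P_{\sigma'}/P_\sigma$. For a function $f$ of the state, we write
\begin{equation}
P[f]=\sum_\sigma P_\sigma f(\sigma),\quad
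Q_tf(\sigma)=\sum_{\sigma'}p_t(\sigma'|\sigma)f(\sigma'),\quad
Q^\dagger_tf(\sigma)=\sum_{\sigma'}p^\dagger_t(\sigma'|\sigma)f(\sigma').
\end{equation}
Both semigroups preserve $P[f]$, and $P[g\,Q_tf]=P[f\,Q_t^\dagger g]$. Detailed balance is the condition $Q_t=Q_t^\dagger$. We say explicitly where it is assumed.

The rate of steady-state (housekeeping) entropy production in state $\sigma$ reads
\begin{equation}
\omega(\sigma)=\sum_{\sigma'\ne\sigma}k_{\sigma'\leftarrow\sigma}\log\frac{k_{\sigma'\leftarrow\sigma}P_\sigma}{k_{\sigma\leftarrow\sigma'}P_{\sigma'}}.
\label{eq:omega}
\end{equation}
It vanishes under detailed balance. The forward and reversed processes have the same escape rates, so $\omega\ge0$ by the log-sum inequality. For the same reason, their log-likelihood ratio along a path is the sum, over its jumps, of the logarithms in Equation~\eqref{eq:omega}. Relative entropy cannot increase when a path is replaced by its end point, and therefore
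\begin{equation}
D_t(\sigma):=\sum_{\sigma'}p_t(\sigma'|\sigma)\log\frac{p_t(\sigma'|\sigma)}{p^\dagger_t(\sigma'|\sigma)}\le\int_0^tQ_u\omega(\sigma)\,du .
\label{eq:KL}
\end{equation}

A \emph{demon} observes the system up to an almost surely finite time $\ts$ and stores a record $M$ with countably many possible values. We make two assumptions.
\begin{itemize}
\item[(D1)] The demon neither disturbs nor foresees the system. Precisely, $\sigma_t$ is Markov with transition probability $p_t$ with respect to a filtration that includes the demon's outcomes and random numbers, and $\ts$ is a stopping time of this filtration.
\item[(D2)] The duration $\ts$ is a function of the record $M$.
\end{itemize}
Measurements may be coarse or noisy, and earlier outcomes may decide what is measured and when. Assumption (D2) is automatic for a deterministic demon that stores its outcomes under any lossless code. It also allows a demon to be charged for the duration alone.

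\subsection{Work, Information Content and Displacement}

A reversible protocol adapted to a distribution $\rho$ extracts the work $\log(\rho_\sigma/P_\sigma)$ from state $\sigma$, and no cyclic isothermal protocol extracts more on average \cite{Parrondo,Esposito}. The work and the information content of a cycle with record $m$ and final state $\sigma$ are thus
\begin{equation}
w=\log\frac{\Pr(\sigma_\ts=\sigma\,|\,M=m)}{P_\sigma},\qquad i=-\log\Pr(M=m).
\label{eq:wi}
\end{equation}
If the final state is recorded, then $w=-\log P_\sigma$, as in \cite{RR1,Raux}. We denote averages over cycles by $\av{\cdot}$ and set $W=\av{w}$ and $I=\av{i}$. The former is finite and the latter may be infinite. The loss in one cycle reads
\begin{equation}
\Delta=i-w=-\log\frac{\Pr(M=m,\ \sigma_\ts=\sigma)}{P_\sigma},\qquad \av{\Delta}=I-W .
\label{eq:loss}
\end{equation}
Without detailed balance, we keep Equation~\eqref{eq:wi} as a definition. It gives the extractable work if the driving preserves the Boltzmann distribution and is switched off during the extraction. The entropy produced by the driving while the demon waits is
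\begin{equation}
S=\av{\int_0^\ts\omega(\sigma_t)\,dt}.
\end{equation}

Next, choose a partition of the states into cells such that $M$ determines the cell of $\sigma_0$. The partition with a single cell is always allowed. With $A(\sigma)$ the cell of $\sigma$, we define the \emph{displacement}
\begin{equation}
\delta=1-\sum_\sigma\min\bigl\{P_\sigma,\ \Pr\bigl(\sigma_\ts=\sigma,\ \sigma_0\in A(\sigma)\bigr)\bigr\}.
\label{eq:delta}
\end{equation}
Let $q$ be the distribution of $\sigma_\ts$. Dropping the condition on $\sigma_0$ gives
\begin{equation}
\delta\ge\|q-P\|_{TV}:=\frac12\sum_\sigma|q_\sigma-P_\sigma|,
\label{eq:TV}
\end{equation}
with equality for a single cell. If the initial state is recorded, we may take each state as a cell, and then $\delta=\Pr(\sigma_\ts\ne\sigma_0)$.

\subsection{Survival Probabilities}
\label{subsec:survival}

Fix a cell $A$, and let $J$ be the countable set consisting of $0$ and the possible values of $\ts$. We introduce the probabilities of surviving until time $t$ and of stopping at $t$, given the state at that time:
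\begin{equation}
a_t(\sigma)=\Pr(\sigma_0\in A,\ \ts\ge t\,|\,\sigma_t=\sigma),\qquad
v_t(\sigma)=\Pr(\sigma_0\in A,\ \ts=t\,|\,\sigma_t=\sigma).
\end{equation}
Here $\sigma_t$ is the undisturbed process, continued beyond $\ts$. Note that $a_0=\one_A$, the indicator of $A$. We also set
\begin{equation}
S_A=\av{\one_A(\sigma_0)\int_0^\ts\omega(\sigma_t)\,dt},\qquad
\varphi_s(x)=\frac{x^s-1}{s}\ \ (s>0),\qquad\varphi_0(x)=\log x,
\end{equation}
with the convention $0\log0=0$. All our general lower bounds come from the following inequality.

\begin{proposition}
\label{prop:key}
Consider a demon satisfying (D1) and (D2). Let $s\ge0$, and assume detailed balance if $s>0$. Let $c_t$, $t\in J$, be functions with $v_t\le c_t\le a_t$, and put $c^*=\sup_{t\in J}c_t$. Then
\begin{equation}
-\sum_{t\in J}P\bigl[v_t\,\varphi_s(c_t)\bigr]+S_A\ \ge\ \frac{P[\one_A(1-c^*)]}{1+s}.
\label{eq:key}
\end{equation}
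\end{proposition}

\begin{proof}
Write $r=1+s$. Until the last step, we suppose that $J$ is finite.

\smallskip
\emph{Step 1: the envelope.}
Let $0=t_0<\dots<t_n$ list the elements of $J$ and the midpoints of all pairs of elements of $J$. We write $a_j,v_j,c_j$ for the functions at time $t_j$, with $c_j=v_j=0$ if $t_j\notin J$. Put $b_j=a_j-v_j$ and $\tau_j=t_{j+1}-t_j$. Then $b_n=0$. The event $\{\sigma_0\in A,\ \ts>t_j\}$ is decided at time $t_j$, so (D1) gives $a_{j+1}=Q^\dagger_{\tau_j}b_j$. Since $b_j\le a_j$, it follows that
\begin{equation}
a_l\le Q^\dagger_{t_l-t_k}a_k\qquad(k\le l).
\label{eq:sub}
\end{equation}
Starting from $R_n=0$, we define backwards in time
\begin{equation}
V_j=\max(a_j,R_j),\qquad R_j=\bigl(Q^\dagger_{\tau_j}V_{j+1}^{\,r}\bigr)^{1/r}\quad(j<n).
\label{eq:envelope}
\end{equation}
These functions take values in $[0,1]$. The sequence $V_j^{\,r}$ is the Snell envelope of $a_j^{\,r}$ for the kernels $Q^\dagger$.

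\smallskip
\emph{Step 2: reflection at the midpoint.}
Jensen's inequality gives $R_j\ge Q^\dagger_{\tau_j}V_{j+1}$. Using $V\ge R$ repeatedly and $V\ge a$ at the end, we obtain $R_j\ge Q^\dagger_{t_k-t_j}a_k$ for every $k>j$. Now let $t_j<t_l$ belong to $J$, and let $t_k$ be their midpoint. By Equation~\eqref{eq:sub},
\begin{equation}
R_j\ \ge\ Q^\dagger_{t_k-t_j}a_k\ =\ Q^\dagger_{t_l-t_k}a_k\ \ge\ a_l\ \ge\ c_l .
\label{eq:reflection}
\end{equation}
Define $C_j=\max_{l\ge j}c_l$ and $C_{n+1}=0$, so that $C_0=c^*$. We have shown that $R_j\ge C_{j+1}$ whenever $t_j\in J$. With $x_+=\max(x,0)$, this gives
\begin{equation}
(c_j^{\,r}-R_j^{\,r})_+\le(c_j^{\,r}-C_{j+1}^{\,r})_+=C_j^{\,r}-C_{j+1}^{\,r}.
\label{eq:telescope}
\end{equation}
The same holds when $t_j\notin J$, because then $c_j=0$. Since $0\in J$, we also have $V_0\ge\max(c_0,C_1)=c^*$.

\smallskip
\emph{Step 3: evolution between consecutive times.}
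Consider
\begin{equation}
\Phi(a,V)=a\,\varphi_s(V)-\frac{V^r}{r},\qquad Y_j=P[\Phi(a_j,V_j)],\qquad Y_{n+1}=0 .
\end{equation}
Put $E_j=P[b_jD_{\tau_j}]$ for $j<n$, and $E_n=0$. We claim that
\begin{equation}
Y_{j+1}\le P[\Phi(b_j,R_j)]+E_j .
\label{eq:between}
\end{equation}
If $b_j$ vanishes identically, so do $R_j$ and all later functions, and both sides are zero. Otherwise $j<n$, and irreducibility makes $a_{j+1}$, $V_{j+1}$ and $R_j$ strictly positive. By stationarity and duality,
\begin{equation}
P[V_{j+1}^{\,r}]=P[R_j^{\,r}],\qquad P[a_{j+1}\varphi_s(V_{j+1})]=P[b_j\,Q_{\tau_j}\varphi_s(V_{j+1})].
\end{equation}
It is therefore enough to check that
\begin{equation}
Q_{\tau_j}\varphi_s(V_{j+1})\le\varphi_s(R_j)+D_{\tau_j}.
\label{eq:jensen}
\end{equation}
For $s>0$ we have $Q=Q^\dagger$ and $D=0$, and the concavity of $x^{s/r}$ gives $Q_{\tau_j}V_{j+1}^{\,s}\le R_j^{\,s}$, as required. For $s=0$, the concavity of the logarithm gives
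\begin{equation}
\sum_{\sigma'}p_{\tau_j}(\sigma'|\sigma)\log\frac{V_{j+1}(\sigma')\,p^\dagger_{\tau_j}(\sigma'|\sigma)}{p_{\tau_j}(\sigma'|\sigma)}\le\log Q^\dagger_{\tau_j}V_{j+1}(\sigma)=\log R_j(\sigma),
\end{equation}
which is Equation~\eqref{eq:jensen}. Moreover, Equation~\eqref{eq:KL} and the Markov property yield
\begin{equation}
\sum_jE_j\le\sum_{j<n}\av{\one_A(\sigma_0)\,\one_{\{\ts>t_j\}}\int_{t_j}^{t_{j+1}}\omega(\sigma_t)\,dt}=S_A .
\label{eq:errors}
\end{equation}

\smallskip
\emph{Step 4: removal of the stopped cycles.}
Since $\partial_V\Phi=V^{s-1}(a-V)$, the maximum of $\Phi(a_j,\cdot)$ on $[R_j,\infty)$ is attained at $V_j$. We compare it with the value at $z=\max(c_j,R_j)$. As $\varphi_s$ is increasing,
\begin{equation}
\begin{split}
\Phi(a_j,V_j)&\ge b_j\varphi_s(z)+v_j\varphi_s(z)-\frac{z^r}{r}\\
&\ge\Phi(b_j,R_j)+v_j\varphi_s(c_j)-\frac1r\,(c_j^{\,r}-R_j^{\,r})_+ .
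\end{split}
\end{equation}
Averaging over $P$ and using Equations~\eqref{eq:telescope} and \eqref{eq:between}, we obtain
\begin{equation}
Y_j-Y_{j+1}\ge P[v_j\varphi_s(c_j)]-\frac1r\,P[C_j^{\,r}-C_{j+1}^{\,r}]-E_j .
\label{eq:increment}
\end{equation}

\smallskip
\emph{Step 5: summation.}
We sum Equation~\eqref{eq:increment} over $j$ and use Equation~\eqref{eq:errors}:
\begin{equation}
Y_0\ge\sum_jP[v_j\varphi_s(c_j)]-\frac1r\,P[(c^*)^r]-S_A .
\end{equation}
On $A$ we have $a_0=V_0=1$. Outside $A$ we have $a_0=0$ and $V_0\ge c^*$. Hence
\begin{equation}
Y_0\le-\frac1r\,P[\one_A]-\frac1r\,P[(1-\one_A)(c^*)^r].
\end{equation}
The left-hand side of Equation~\eqref{eq:key} is thus at least $P[\one_A(1-(c^*)^r)]/r$. Since $(c^*)^r\le c^*$, this proves the result for finite $J$.

\smallskip
\emph{Step 6: infinitely many stopping times.}
For integers $L\ge1$, choose finite sets $J_L\subset J\cap[0,L)$ that contain $0$ and satisfy $\Pr(\ts<L,\ \ts\notin J_L)\le L^{-2}$. Let $\ts_L=\ts$ if $\ts\in J_L$, and $\ts_L=L$ otherwise. This is a stopping time with finitely many values. For $t\in J_L$, replacing $\ts$ by $\ts_L$ leaves $v_t$ unchanged and can only increase $a_t$, so $c_t$ remains admissible. At time $L$ we take $c$ equal to the stopping probability $\tilde v$ of $\ts_L$. Its mass $\epsilon_L=P[\tilde v]\le L^{-2}+\Pr(\ts\ge L)$ tends to zero.

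Apply the finite case to $\ts_L$. The function $-x\varphi_s(x)$ is concave, so the term at time $L$ is at most $-\epsilon_L\varphi_s(\epsilon_L)$, which tends to zero. The other terms form part of the nonnegative series in Equation~\eqref{eq:key}. Since $\av{(\ts_L-\ts)_+}\le1/L$, the term $S_A$ increases by at most $(\max\omega)/L$. Finally, $c^*$ increases by at most $\tilde v$, so the right-hand side decreases by at most $\epsilon_L$. Letting $L\to\infty$ completes the proof.
\end{proof}

\subsection{Second Law Inequality}

We now restore the label of the cell and take $c_t=v^A_t$. A record $m$ determines a time $t$ and a cell $A$, so that
\begin{equation}
\Pr(M=m,\ \sigma_\ts=\sigma)\le\Pr(\sigma_0\in A,\ \ts=t,\ \sigma_t=\sigma)=P_\sigma v_t^A(\sigma).
\end{equation}
By Equation~\eqref{eq:loss}, such a cycle has $e^{-\Delta}\le v_t^A(\sigma)\le1$. In particular $\Delta\ge0$, and
\begin{equation}
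-\av{\varphi_s(e^{-\Delta})}\ge-\sum_A\sum_{t\in J}P[v_t^A\varphi_s(v_t^A)].
\end{equation}
The quantity $P_\sigma\sup_tv_t^A(\sigma)$ is bounded both by $P_\sigma$ and by $\Pr(\sigma_\ts=\sigma,\ \sigma_0\in A)$. Equation~\eqref{eq:delta} then gives $\sum_AP[\one_A(1-\sup_tv_t^A)]\ge\delta$. Summing Proposition~\ref{prop:key} over the cells, we arrive at
\begin{equation}
-\av{\varphi_s(e^{-\Delta})}+S\ge\frac{\delta}{1+s}.
\end{equation}
This holds for $s=0$ in any steady state, and for all $s\ge0$, with $S=0$, under detailed balance. We have proved the following two statements.

\begin{theorem}
\label{thm:main}
Under detailed balance, every demon satisfying (D1) and (D2) obeys
\begin{equation}
I-W\ge\delta\ge\|q-P\|_{TV}
\label{eq:mean}
\end{equation}
and, for every $s>0$,
\begin{equation}
\av{e^{-s\Delta}}\le1-\frac{s}{1+s}\,\delta .
\label{eq:laplace}
\end{equation}
\end{theorem}

\begin{theorem}
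\label{thm:driven}
In a steady state with or without detailed balance, every demon satisfying (D1) and (D2) obeys
\begin{equation}
I-W+S\ge\delta .
\end{equation}
\end{theorem}

For the record $M=\ts$, Equation~\eqref{eq:mean} becomes a statement about Markov processes alone. Every finite stopping time with countably many values of a stationary reversible jump process satisfies
\begin{equation}
H(\ts\,|\,\sigma_\ts)\ge\sum_\sigma q_\sigma\log\frac{q_\sigma}{P_\sigma}+\|q-P\|_{TV},
\end{equation}
where $H(\cdot|\cdot)$ is the conditional Shannon entropy.

\medskip
\textbf{Remark:} Random numbers supplied free of charge do not help. If $i$ and $w$ are computed conditionally on a seed independent of the trajectory, the theorems apply for each value of the seed. They survive averaging because Equation~\eqref{eq:delta} is convex in the joint distribution of $\sigma_0$ and $\sigma_\ts$.

\medskip
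\textbf{Remark:} For $s>0$, the proof uses only that $Q_t$ is a self-adjoint Markov semigroup on $L^2(P)$. Equation~\eqref{eq:laplace} therefore holds for stationary reversible processes on continuous state spaces, such as overdamped diffusion in a confining potential, with ratios to $P_\sigma$ read as densities. The bound $\av{\Delta}\ge\delta$ follows from $\Delta\ge(1-e^{-s\Delta})/s$ by letting $s\to0$.

\subsection{Work in Excess of the Szilard Engine}

Equation~\eqref{eq:wi} gives $W\le-\sum_\sigma q_\sigma\log P_\sigma$. If $P_{\max}$ and $P_{\min}$ are the largest and smallest equilibrium probabilities, then
\begin{equation}
W-W^{SZ}\le-\sum_\sigma(q_\sigma-P_\sigma)\log P_\sigma\le\|q-P\|_{TV}\,\log\frac{P_{\max}}{P_{\min}} .
\end{equation}
For uniform $P$, no demon exceeds the SZ. For nonuniform $P$ and detailed balance, Theorem~\ref{thm:main} yields
\begin{equation}
I-W\ge\frac{W-W^{SZ}}{\log(P_{\max}/P_{\min})}.
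\label{eq:SZ}
\end{equation}
Thus $W^{SZ}$ is exactly the largest average work of a lossless demon in our class.

For $N=2$, the work of the CMD exceeds $W^{SZ}$ by $(P_{\max}-P_{\min})\log(P_{\max}/P_{\min})$ \cite{RR1}. Any demon that extracts at least as much loses at least $P_{\max}-P_{\min}$. For unequal states and records that determine the duration, the question of \cite{RR2} therefore has a negative answer, even if the measurements are redesigned together with the code.

\section{Efficiency and fluctuations}
\label{sec:efficiency}

Detailed balance is assumed throughout this section.

\subsection{Efficiency and Nearly Lossless Cycles}

For $\delta>0$, Equation~\eqref{eq:mean} bounds the information-to-work efficiency:
\begin{equation}
\eta=\frac WI\le\frac{W}{W+\delta}.
\end{equation}
At fixed displacement, efficiency one can be approached only if the work per cycle diverges. Letting $s\to\infty$ in Equation~\eqref{eq:laplace} gives $\Pr(\Delta=0)\le1-\delta$. If $\delta=1$, Markov's inequality with $s=1/x-1$ gives, for $n$ independent cycles,
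\begin{equation}
\Pr(\Delta_1+\dots+\Delta_n\le nx)\le\bigl(xe^{1-x}\bigr)^n,\qquad0<x<1 .
\label{eq:tail}
\end{equation}

\subsection{Optimality of the Bounds}

The right-hand side of Equation~\eqref{eq:laplace} is the Laplace transform of a random variable $Z_\delta$ that is zero with probability $1-\delta$ and is otherwise exponential with mean one. We show that the CMD approaches this law.

A CMD cycle consists of $n\ge1$ outcomes $\sigma$ followed by an outcome $\sigma'\ne\sigma$. Its probability is $P_\sigma\,p_\tau(\sigma|\sigma)^{n-1}p_\tau(\sigma'|\sigma)$. By detailed balance, its loss is
\begin{equation}
\Delta=-(n-1)\log p_\tau(\sigma|\sigma)-\log p_\tau(\sigma|\sigma').
\label{eq:cmdloss}
\end{equation}
Summing over $n$ and $\sigma'$, we recover the expression of \cite{Raux}:
\begin{equation}
\av{\Delta\,|\,\sigma_0=\sigma}=-\frac{1}{1-p_\tau(\sigma|\sigma)}\sum_{\sigma'}p_\tau(\sigma'|\sigma)\log p_\tau(\sigma|\sigma'),
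\label{eq:cmdmean}
\end{equation}
where the sum includes $\sigma'=\sigma$.

First take two states with $P_1=1-\epsilon$ and $P_2=\epsilon$, so that $\delta=1$. As $\tau\to\infty$, a cycle that starts in $\sigma$ has $\Delta=-n\log P_\sigma$, where $n$ is geometric with mean $1/(1-P_\sigma)$. As $\epsilon\to0$, the loss of the cycles that start in state $1$ converges in distribution to an exponential variable, and its mean tends to one. The other cycles have probability $\epsilon$ and contribute $-\epsilon\log\epsilon/(1-\epsilon)\to0$ to the mean.

For $0<\delta<1$, take three states with $P=(\delta(1-\epsilon),\,\delta\epsilon,\,1-\delta)$. Keep the rates between states $1$ and $2$, and add $k_{3\leftarrow1}=\gamma P_3$ and $k_{1\leftarrow3}=\gamma P_1$. The demon reads the initial state, stops at once if it is $3$, and otherwise runs the CMD. Its displacement is $\Pr(\sigma_\ts\ne\sigma_0)=\delta$, and the cycles that start in $3$ have $\Delta=0$. As $\gamma\to0$, the loss of the remaining cycles converges in distribution to the two-state loss. Its mean converges too, because the terms $\sigma'=3$ in Equation~\eqref{eq:cmdmean} vanish like $x\log x$ as $x\to0$. We then let $\tau\to\infty$ and $\epsilon\to0$. In both constructions $q_2-P_2\to\delta$, so that $\|q-P\|_{TV}\to\delta$ by Equation~\eqref{eq:TV}. The SZ covers $\delta=0$. A diagonal sequence now gives the following.

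\begin{theorem}
\label{thm:sharp}
For every $\delta\in[0,1]$, there is a sequence of demons with error-free measurements and displacement $\delta$, on equilibrium systems with at most three states, along which $I-W\to\delta$, $\|q-P\|_{TV}\to\delta$, and $\Delta\to Z_\delta$ in distribution. Hence the bounds of Theorem~\ref{thm:main} are optimal, simultaneously for all $s>0$.
\end{theorem}

\subsection{Waiting for a Rare Event}

We now fix the network and a nonempty set of states $G$, with equilibrium probability $g$. A demon that always stops in $G$ has $\|q-P\|_{TV}\ge1-g$, so it loses at least $1-g$.

For the converse, consider any demon that stops at multiples of $\tau$, and use a single cell. We index $a_k$ and $v_k$ by the time $k\tau$ and define
\begin{equation}
\mu_k=\Pr(\ts\ge k\tau),\qquad\rho_\tau=\min_{\sigma,\sigma'}\frac{p_\tau(\sigma'|\sigma)}{P_{\sigma'}},\qquad\Lambda=-\sum_kP[v_k\log a_k].
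\end{equation}
The relation $a_{k+1}=Q_\tau^\dagger(a_k-v_k)$ implies $a_k\ge\rho_\tau\mu_k$. Since $P[v_k]=\mu_k-\mu_{k+1}$, we obtain
\begin{equation}
\Lambda\le-\log\rho_\tau-\sum_k(\mu_k-\mu_{k+1})\log\mu_k\le-\log\rho_\tau-\int_0^1\log x\,dx=1-\log\rho_\tau .
\label{eq:Lambda}
\end{equation}
Suppose that the demon only asks whether the state is in $G$, and stops at the first positive answer. Its record is equivalent to $\ts$, and $v_k=\one_Ga_k$, so that $I-W=\Lambda$. As $\rho_\tau\to1$ for $\tau\to\infty$, we reach the following conclusion.

\begin{theorem}
\label{thm:rare}
On every finite irreducible network with detailed balance, and for every set $G$ of equilibrium probability $g>0$,
\begin{equation}
1-g\le\inf\,(I-W)\le1 ,
\end{equation}
where the infimum runs over the demons satisfying (D1) and (D2) that always stop in $G$.
\end{theorem}

The topology and the rates can therefore change the least cost of a rare event by no more than its probability.

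\section{Particular cases}
\label{sec:cases}

\subsection{The N-CMD}

The $N$-CMD of \cite{Raux} acts on a system with detailed balance, records the initial state and always ends in a different one. Hence $\delta=1$. For every $N\ge2$, every network and every $\tau$, we obtain
\begin{equation}
I_N-W_N\ge1,\qquad\eta_N\le\frac{W_N}{W_N+1},\qquad\av{e^{w-i}}\le\frac12,
\end{equation}
together with Equation~\eqref{eq:tail}.

For this protocol, the first inequality can be checked independently and made strict. Put $p_\sigma=p_\tau(\sigma|\sigma)$. By the spectral expansion, return probabilities decrease with time under detailed balance, so
\begin{equation}
\sum_{\sigma'\ne\sigma}p_\tau(\sigma'|\sigma)\,p_\tau(\sigma|\sigma')=p_{2\tau}(\sigma|\sigma)-p_\sigma^2\le p_\sigma(1-p_\sigma).
\end{equation}
By Jensen's inequality, the terms $\sigma'\ne\sigma$ in Equation~\eqref{eq:cmdmean} then contribute at least $-\log p_\sigma$. Adding the term $\sigma'=\sigma$ gives
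\begin{equation}
I_N-W_N\ge\sum_\sigma P_\sigma\,\frac{-\log p_\sigma}{1-p_\sigma}>1 .
\end{equation}
The infimum of the loss over all $N$-CMDs is thus exactly one. It is never attained, and it is approached by the 2-CMD in the limit of rare events. This gives a precise form to the optimality of that limit suggested in \cite{Raux}.

\subsection{An Unreliable Detector}
\label{subsec:detector}

For noisy measurements, the second law can be written with the sum $I_c$ of the mutual informations gained in successive measurements \cite{HV,SU}. This equals $I$ for error-free measurements and is smaller in general. Proposition~\ref{prop:key} also gives a gap for $I_c$ in the following model.

Assume detailed balance. At time $k\tau$, a detector fires with probability $\theta_k(\sigma)$ if the state is $\sigma$. These probabilities vanish outside a set $G$ of equilibrium probability $g$, and their nonzero values are at least $\theta>0$. The demon stops at the first firing, which we assume to occur almost surely. Then $v_k=\theta_ka_k$ and $b_k=(1-\theta_k)a_k$. With $\mathrm{Ent}(u)=P[u\log u]-P[u]\log P[u]$, the definitions read
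\begin{equation}
I_c=\sum_k\bigl(\mathrm{Ent}(v_k)+\mathrm{Ent}(b_k)-\mathrm{Ent}(a_k)\bigr),\qquad W=\sum_k\mathrm{Ent}(v_k).
\end{equation}
Since $P[a_k]=\mu_k$ and $P[b_k]=\mu_{k+1}$, the terms $\mu_k\log\mu_k$ telescope to zero in the difference. We are left with
\begin{equation}
I_c-W=\sum_kP[b_k\log b_k-a_k\log a_k]=\Lambda-1+\sum_kP[v_kf(\theta_k)],
\label{eq:Ic}
\end{equation}
where
\begin{equation}
f(\theta)=1+\frac{(1-\theta)\log(1-\theta)}{\theta}=\sum_{n\ge1}\frac{\theta^n}{n(n+1)}
\end{equation}
increases from $f(0)=0$ to $f(1)=1$. Proposition~\ref{prop:key}, with a single cell, $s=0$ and $c_k=\one_Ga_k$, gives $\Lambda\ge1-g$. Therefore
\begin{equation}
I_c-W\ge f(\theta)-g .
\end{equation}
Conversely, for $\theta_k=\theta\one_G$, Equations~\eqref{eq:Lambda} and \eqref{eq:Ic} give $I_c-W\le f(\theta)-\log\rho_\tau$. Within this class of detectors, the least value of $I_c-W$ lies between $f(\theta)-g$ and $f(\theta)$ on every network. For a rare event, it is small only if the detector is allowed to miss almost every occurrence.

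\subsection{A Driven Ring}

Finally, we show that $S$ cannot be dropped from Theorem~\ref{thm:driven}. Take a ring of $N=nL$ states, with clockwise rate $2$ and counterclockwise rate $1$. The stationary distribution is uniform and the mean velocity is one. Divide the ring into consecutive arcs $A_1,\dots,A_n$ of $L$ states, numbered clockwise. The demon reads the index $j$ of the initial arc, waits for a time $(n-j)L$, and stops.

Let $L\to\infty$ at fixed $n$. By the law of large numbers, $\Pr(\sigma_\ts\in A_n)\to1$. The functions $u_j(\sigma)=\Pr(M=j,\ \sigma_\ts=\sigma)/P_\sigma$ take values in $[0,1]$ and satisfy $P[u_j]=1/n=P[\one_{A_n}]$. Hence $P[|u_j-\one_{A_n}|]\to0$, and
\begin{equation}
I-W=-\sum_{j=1}^nP[u_j\log u_j]\to0,\qquad\|q-P\|_{TV}\to1-\frac1n .
\end{equation}
The current acts as a clock that tells the demon when the particle will reach the target. By Theorem~\ref{thm:driven}, running such a clock costs at least the amount by which it brings the loss below $\delta$.

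\section{Concluding Remarks}
\label{sec:conclusion}

A demon that watches an equilibrium Markov system, and whose record determines when it stops, loses at least $k_BT$ times the displacement that it selects. The bound is optimal both on average and for the Laplace transform of the loss. The loss first computed for the two-state CMD is therefore unavoidable in this setting, and in the rare-event limit it already has the smallest possible value, one $k_BT$ per cycle.

Three restrictions should be kept in mind. The rates are constant during the wait, so a demon that moves barriers while it watches is not covered. Detailed balance is meant without reversal of momenta, which excludes underdamped motion. Finally, Theorems~\ref{thm:main} and \ref{thm:driven} charge the demon for the entropy of its record. Section~\ref{subsec:detector} shows that the gap can be smaller when a noisy detector is charged only for mutual information.

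In future work, it would be interesting to find the least value of $I-W$ at given $\delta$ and $S>0$, since we do not claim that the coefficient of $S$ in Theorem~\ref{thm:driven} is optimal. The inequality $\av{e^{w-i}}\le1/2$ could also be tested on existing CMD recordings, because $w$ and $i$ are determined by the observed sequences and their probabilities.

\end{document}
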